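\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand\R{\mathbf{R}}
\newcommand\F{\mathcal{F}}
\newcommand\Hm{\mathcal{H}}
\newcommand\dif{\mathrm{d}}
\newcommand\id{\mathrm{id}}
\newcommand\eps{\varepsilon}
\newcommand\dimH{\dim_{\mathrm{H}}}
\DeclareMathOperator{\Sgn}{Sgn}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\subset}{\subseteq}

\title{Lipschitz-free spaces over compact sets of finite Hausdorff dimension have the bounded approximation property}
\author{Claude}
\date{Autonomous unpublished manuscript}

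\begin{document}
\maketitle

\begin{abstract}
The Lipschitz-free space over a metric space is the Banach space generated by the $1$-Wasserstein distance. Godefroy and Ozawa discovered that it can fail the approximation property even when the metric space is compact, which leaves the problem of finding how small a compact space must be to rule this out. We show that the free space over a compact metric space of Hausdorff dimension $D<\infty$ has the bounded approximation property with constant $\max(1,D)$. In particular, it has the metric approximation property when $D\le1$. We also show that the vanishing of a Hausdorff measure implies the approximation property only if it forces the dimension to be finite. Our finite-rank operators come from the continuous version of sum-of-norms clustering introduced by Dunlap and Mourrat, which we move to an arbitrary normed space and run with a measure designed to fit the given set. The method also yields a local-global characterization of the bounded approximation property.
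\end{abstract}

\section{Introduction}

\subsection{Lipschitz-free spaces}

The Lipschitz-free space is a device for turning Lipschitz maps into linear operators. Given a metric space $M$ with a base point $o$, let $\Lip_0(M)$ be the space of real Lipschitz functions on $M$ that vanish at $o$, normed by the Lipschitz constant. The \emph{free space} $\F(M)$ is the closed linear span of the point evaluations $\delta_x$ in $\Lip_0(M)^*$. For finitely supported probability measures, the norm of $\mu-\nu$ in $\F(M)$ is the $1$-Wasserstein distance between $\mu$ and $\nu$. We use the following standard facts \citep{Wea18}. The map $x\mapsto\delta_x$ is an isometric embedding. Up to isometry, $\F(M)$ does not depend on $o$, and $\F(A)$ is a subspace of $\F(M)$ when $o\in A\subset M$. Every Lipschitz map from $M$ to a Banach space that vanishes at $o$ extends to a linear operator on $\F(M)$, whose norm is the Lipschitz constant of the map. All vector spaces in this paper are real.

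A Banach space has the \emph{approximation property} (AP) if its identity operator can be approximated, uniformly on each compact set, by operators of finite rank. If these operators can be taken of norm at most $\lambda$, then the space has the \emph{$\lambda$-bounded approximation property} ($\lambda$-BAP). We write BAP when $\lambda$ is not specified. The $1$-BAP is called the \emph{metric approximation property} (MAP). For a free space, the BAP says that measures on $M$ can be discretized linearly, to any accuracy, while expanding Wasserstein distances by no more than a fixed factor.

The approximation properties of free spaces have been much studied since \citet{GK03} proved that a Banach space $X$ has the $\lambda$-BAP if and only if $\F(X)$ does; see \citet{God15} for a survey. \citet{GO14} constructed a compact metric space whose free space fails the AP, and also proved the MAP for a class of small Cantor sets. The boundary between these two behaviors has since been approached from both sides. \citet{Dal15a,Dal15b} proved the MAP for countable proper spaces and for proper ultrametric spaces, where \emph{proper} means that closed balls are compact. \citet{LP13} deduced the BAP for doubling spaces from the extension theorem of \citet{LN05}, and the same reasoning covers spaces of finite Nagata dimension by \citet{NS11}. Other positive results use convexity in finite dimensions \citep{PS15} or a group structure \citep{DK22}. In the opposite direction, \citet{HLP16} answered a question of Godefroy by showing that the AP can fail over a space homeomorphic to the Cantor set.

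Thus countability is enough, while topological dimension zero is not. These works leave open what happens for the notion of size that lies between the two, namely Hausdorff dimension. To the best of our knowledge, the AP was not known for compact spaces of Hausdorff dimension zero, nor for rectifiable curves. The purpose of this paper is to settle this problem.

\subsection{Spaces of finite Hausdorff dimension}

We write $\dimH$ for the Hausdorff dimension. A \emph{gauge} is a nondecreasing continuous function $h\colon[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We denote the associated Hausdorff measure by $\Hm^h$, and by $\Hm^p$ when $h(t)=t^p$.

\begin{thm}\label{t.main}
Let $M$ be a proper metric space with $\dimH M<\infty$. Then $\F(M)$ has the $\lambda$-BAP with
\[
\lambda=\max(1,\dimH M).
\]
In particular, if $\dimH M\le1$, then $\F(M)$ has the MAP.
\end{thm}

Theorem~\ref{t.main} contains Dalet's theorem on countable spaces. It also contains the theorem of Lancien and Perneck\'a on doubling spaces, since the completion of a space with doubling constant $N$ is proper and has dimension at most $\log_2N$. Unlike the doubling condition, our hypothesis places no restriction on the geometry of finite subsets; see Proposition~\ref{p.curve}.

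The next result says that no hypothesis on Hausdorff measures can do better.

\begin{thm}\label{t.gauge}
For a gauge $h$, the following statements are equivalent.
\begin{enumerate}
\item There is a $p\in(0,\infty)$ such that $h(t)\ge t^p$ for all sufficiently small $t$.
\item For every compact metric space $K$ with $\Hm^h(K)=0$, the space $\F(K)$ has the BAP.
\item For every compact metric space $K$ with $\Hm^h(K)=0$, the space $\F(K)$ has the AP.
\end{enumerate}
\end{thm}

Known structural results turn Theorem~\ref{t.main} into two further statements. Recall that a metric space is \emph{purely $1$-unrectifiable} if it contains no bi-Lipschitz image of a compact subset of $\R$ of positive measure.

\begin{cor}\label{c.more}
\leavevmode
\begin{enumerate}
\item If $M$ is complete and each of its compact subsets has finite Hausdorff dimension, then $\F(M)$ has the AP.
\item If $K$ is compact, purely $1$-unrectifiable, and of finite Hausdorff dimension, then $\F(K)$ has the MAP. This applies to the H\"older metric $d^\alpha$, $0<\alpha<1$, on any compact space $(K,d)$ of finite Hausdorff dimension.
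\end{enumerate}
\end{cor}

The first part cannot be upgraded to the BAP, in view of a recent preprint \citep{OAI26} that constructs a countable uniformly discrete space whose free space fails the BAP. So properness cannot be replaced by completeness in Theorem~\ref{t.main}. We do not claim that the constant in Theorem~\ref{t.main} is optimal when $\dimH M>1$, and for subsets of Euclidean $\R^d$, \citet{LP13} obtain a constant of order $\sqrt d$. In particular, we do not know whether the MAP persists in dimensions strictly between $1$ and $2$.

\subsection{The structure of obstructions}

We obtain Theorem~\ref{t.main} from a more general result, which describes where the BAP can fail. For $\lambda\ge1$, let $S_\lambda(M)$ be the set of points of $M$ that have no neighborhood $A$ such that $\F(A)$ has the $\lambda$-BAP. This is a closed set.

\begin{thm}\label{t.local}
Let $M$ be a proper metric space and $\lambda\ge1$. Then $\F(M)$ has the $\lambda$-BAP if and only if $\dimH S_\lambda(M)\le\lambda$.
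\end{thm}

In words, the $\lambda$-BAP is a local property, and there is no need to check it on a closed set of dimension at most $\lambda$. Behind this is a statement about subsets of normed spaces. Throughout, $(X,|\cdot|)$ is a normed space, with no approximation property assumed. A map into $X$ has \emph{finite rank} if its range lies in a finite-dimensional subspace.

\begin{defn}
A set $A\subset X$ is \emph{$\lambda$-approximable} if for every $\eps>0$ there is a $\lambda$-Lipschitz map $W\colon A\to X$ of finite rank such that $|W(x)-x|\le\eps$ for all $x\in A$.
\end{defn}

\begin{thm}\label{t.approx}
Let $\lambda\ge1$, and let $Z\subset K\subset X$ be compact sets with $\dimH Z\le\lambda$. Suppose that every point of $K\setminus Z$ has a $\lambda$-approximable neighborhood in $K$. Then $K$ is $\lambda$-approximable. If $Z=K$, then each approximating map can be chosen to take values in the convex hull of a finite subset of $K$.
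\end{thm}

When $Z=K$ and $X=\F(K)$, such a map is a Markov kernel from $K$ to a finite subset of $K$. It can be viewed as a soft clustering of $K$ that expands Wasserstein distances by a factor of at most $\lambda$.

\subsection{Clustering as a method of approximation}

Our construction starts from the analysis of sum-of-norms clustering by \citet{DM24}. They replace the finite dataset of this method by a general finite measure $\mu$ of compact support in $\R^d$, and study the minimizer $u$ of
\[
\int|u(x)-x|^2\,\dif\mu(x)+\iint|u(x)-u(y)|\,\dif\mu(x)\,\dif\mu(y).
\]
(We have absorbed their tuning parameter into $\mu$.) Let $\Sgn(z)$ be $\{z/|z|\}$ if $z\ne0$, and the closed unit ball if $z=0$. Their Theorem~4.1 characterizes $u$ by the KKT system
\begin{equation}\label{e.KKT}
x-u(x)=\int w(x,y)\,\dif\mu(y),\qquad w(x,y)=-w(y,x)\in\Sgn\bigl(u(x)-u(y)\bigr).
\end{equation}
Three consequences of \eqref{e.KKT}, each valid up to null sets, matter to us. First, no point moves by more than the total mass of $\mu$. Second, a set whose diameter is at most its mass is sent to a single point; this follows from their Proposition~4.4 and Theorem~1.3, the latter extending a result of \citet{CGR17}. Third, $u$ is $1$-Lipschitz, by the monotonicity of $\Sgn$ used in the proof of their Lemma~4.3.

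In clustering, the measure is given. We start instead from a set, and choose the measure. If the set has zero length, then we can cover it by finitely many balls whose radii have a small sum, and give each ball a mass comparable to its radius. By the three properties above, clustering then collapses the set to finitely many points, while barely moving it and without stretching it. We will see that \eqref{e.KKT} keeps these properties in every normed space, where it need not come from a minimization problem.

\begin{thm}\label{t.length}
Let $Z\subset X$ be compact with $\Hm^1(Z)=0$. For every $\eps>0$, there is a $1$-Lipschitz map $u\colon X\to X$ that moves no point by more than $\eps$ and takes finitely many values on a neighborhood of $Z$.
\end{thm}

An arc cannot be collapsed in this way. However, we only need finite rank. We therefore evaluate the right side of \eqref{e.KKT} at the original points rather than at their images, and insert a power-law weight $|x-y|^{1-p}$, of the kind proposed in \citet[Section~1.4]{DM24}. This gives the explicit clustering step
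\begin{equation}\label{e.explicit}
x\mapsto x-\int\frac{x-y}{|x-y|^p}\,\dif\mu(y)=\bigl(1-G(x)\bigr)x+\int\frac{y\,\dif\mu(y)}{|x-y|^p},\qquad G(x)\coloneqq\int\frac{\dif\mu(y)}{|x-y|^p}.
\end{equation}
For finitely supported $\mu$, this map has finite rank on the set where $G=1$, which is our substitute for the second property. The other two survive on the set where $G\le1$: there the displacement is at most $\mu(X)^{1/p}$, and the Lipschitz constant is at most $p$. It remains to find a measure of small mass whose potential $G$, after smoothing the kernel, is close to $1$ on the given set. This is possible when the set is $\Hm^p$-null.

Several other ingredients have precedents. The pairwise attraction $z/|z|$ was used by \citet{Kov16} to build retractions between spaces of finite subsets of a Hilbert space, and \citet{Ako19} exploited its monotonicity in normed spaces. Averages with inverse-power weights go back to \citet{She68}, and partitions of unity built from powers of distances are a classical tool for Lipschitz extension \citep{JLS86}. The equilibrium measures and the weak maximum principle that we use in Section~\ref{s.measure} are standard in the theory of Riesz potentials \citep{Lan72}.

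Section~\ref{s.examples} gives two examples. In Section~\ref{s.KKT} we study \eqref{e.KKT} and \eqref{e.explicit}, and in Section~\ref{s.measure} we choose the measure. The main results are proved in Section~\ref{s.approx}, using two lemmas from Section~\ref{s.technical}.

\section{Examples}\label{s.examples}

The first example shows how large the class of one-dimensional spaces is.

\begin{prop}[A universal curve]\label{p.curve}
There is a Lipschitz image $K$ of $[0,1]$ that contains a rescaled isometric copy of every finite metric space with rational distances.
\end{prop}

\begin{proof}
Enumerate these spaces as $F_1,F_2,\dots$, and embed each one isometrically in $\ell^\infty$ with one point at the origin. Rescale $F_n$ so that some closed polygonal path based at the origin visits all of its points and has length at most $2^{-n}$. Traversing these paths one after another, and ending at the origin, gives a $1$-Lipschitz map from $[0,1]$ to $\ell^\infty$.
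\end{proof}

This curve is neither countable nor doubling, and it has infinite Nagata dimension. By Theorem~\ref{t.main}, its free space has the MAP.

The second example is a quantitative choice of the set in the construction of \citet{GO14}. We use the following theorem of theirs: if $K$ is a closed convex subset of a separable Banach space $Y$, contains $0$, and has dense linear span, then $Y$ is isometric to a $1$-complemented subspace of $\F(K)$.

\begin{prop}[A thin cube]\label{p.cube}
Let $h$ be a gauge such that, for every $p$, we have $h(t)<t^p$ for some arbitrarily small $t>0$. Then there is a compact metric space $K$ with $\Hm^h(K)=0$ such that $\F(K)$ fails the AP.
\end{prop}

\begin{proof}
Using the hypothesis with $p=n+1$, choose for each $n\ge1$ a number $t_n\in(0,1/n]$ such that $\lceil2/t_n\rceil^nh(t_n)\le1/n$. Set $a_k\coloneqq2^{-k}\min(t_1,\dots,t_k)$, so that
\[
\sum_{k\ge1}a_k\le1\qquad\text{and}\qquad\sum_{k>n}a_k\le\frac{t_n}2.
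\]
Let $Y$ be a separable Banach space without the AP \citep{Enf73}, let $(e_k)$ be unit vectors with dense span in $Y$, and define
\[
K\coloneqq\Bigl\{\sum_{k\ge1}a_ks_ke_k\ :\ s_k\in[0,1]\Bigr\}.
\]
This set is compact and convex, contains $0$, and has dense span. Since the AP passes to complemented subspaces, $\F(K)$ fails the AP. Splitting the range of each of $s_1,\dots,s_n$ into $\lceil2/t_n\rceil$ equal intervals covers $K$ by $\lceil2/t_n\rceil^n$ sets of diameter at most $t_n$. Hence $\Hm^h(K)=0$.
\end{proof}

\section{The KKT system in a normed space}\label{s.KKT}

All of the Lipschitz estimates for our clustering maps come from the next inequality. For $p=1$, it replaces the monotonicity of $\Sgn$ in Euclidean space.

\begin{lem}\label{l.kernel}
Let $p\ge1$, $z,z'\in X$, and $a,b>0$ with $|z|\le a$ and $|z'|\le b$. With $k\coloneqq\frac12(a^{-p}+b^{-p})$, we have
\begin{equation}\label{e.kernel}
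\left|\frac z{a^p}-\frac{z'}{b^p}-k(z-z')\right|\le pk\max\bigl(|z-z'|,|a-b|\bigr).
\end{equation}
\end{lem}

\begin{proof}
By symmetry we may assume that $a\ge b$, so that $a^{-p}\le k\le b^{-p}$. The vector on the left side of \eqref{e.kernel} equals
\[
-(k-a^{-p})(z-z')-(b^{-p}-a^{-p})z'.
\]
The norm of the second term is at most
\[
b(b^{-p}-a^{-p})=(a-b)a^{-p}+(p-1)\int_b^ar^{-p}\,\dif r\le\bigl(a^{-p}+(p-1)k\bigr)(a-b),
\]
by the convexity of $r\mapsto r^{-p}$. The nonnegative coefficients $k-a^{-p}$ and $a^{-p}+(p-1)k$ add up to $pk$.
\end{proof}

\subsection{The unweighted system}

\begin{prop}\label{p.KKT}
Let $\mu=\sum_{i=1}^Nm_i\delta_{y_i}$, with distinct $y_i\in X$ and $m_i>0$. There is a $1$-Lipschitz map $u\colon X\to X$ that solves \eqref{e.KKT} on $\supp\mu$, satisfies $|u(x)-x|\le\mu(X)$ for all $x\in X$, and is constant on the closed ball of center $y_i$ and radius $m_i$ for each $i$.
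\end{prop}

\begin{proof}
\emph{Step 1.} We solve the system on the support of $\mu$. Let $E$ be the span of the $y_i$, and let $\mathcal W$ be the compact convex set of antisymmetric arrays $(w_{ij})$ with entries in the closed unit ball of $E$. For $w\in\mathcal W$, put $c_i(w)\coloneqq y_i-\sum_jm_jw_{ij}$. The correspondence
\[
w\mapsto\bigl\{w'\in\mathcal W\ :\ w'_{ij}\in\Sgn\bigl(c_i(w)-c_j(w)\bigr)\text{ for all }i,j\bigr\}
\]
has nonempty convex values and a closed graph. By Kakutani's theorem, there are $w\in\mathcal W$ and $c_1,\dots,c_N\in E$ with
\begin{equation}\label{e.atoms}
y_i-c_i=\sum_{j\ne i}m_jw_{ij},\qquad w_{ij}\in\Sgn(c_i-c_j).
\end{equation}

\emph{Step 2.} We extend the solution to $X$. For $x\in X$, the same fixed point argument, applied to $N$-tuples in the unit ball of $E+\R x$, produces $z$ and $w_1,\dots,w_N$ with
\begin{equation}\label{e.resolvent}
x-z=\sum_jm_jw_j,\qquad w_j\in\Sgn(z-c_j).
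\end{equation}
Let $(x',z',w_j')$ be another solution of \eqref{e.resolvent}, with $z'\ne z$. For each $j$, there is a $k_j\ge0$ such that
\[
|w_j-w_j'-k_j(z-z')|\le k_j|z-z'|.
\]
If $c_j\notin\{z,z'\}$, this is Lemma~\ref{l.kernel} with $p=1$, applied to $z-c_j$ and $z'-c_j$ with $a$ and $b$ equal to their norms. Otherwise it holds with $k_j=1/|z-z'|$. Writing $k\coloneqq\sum_jm_jk_j$, we get
\[
|x-x'|\ge(1+k)|z-z'|-k|z-z'|=|z-z'|.
\]
Thus $z$ is determined by $x$, and the map $u\colon x\mapsto z$ is $1$-Lipschitz. The bound $|u(x)-x|\le\mu(X)$ follows from \eqref{e.resolvent}. Finally, if $|x-y_i|\le m_i$, then by \eqref{e.atoms} we can solve \eqref{e.resolvent} with $z=c_i$, $w_i=(x-y_i)/m_i$, and $w_j=w_{ij}$ for $j\ne i$. So $u(x)=c_i$ on this ball.
\end{proof}

We write $B_r(y)$ for the open ball of center $y$ and radius $r$. By the definition of Hausdorff measure, if $Z$ is nonempty and compact with $\Hm^p(Z)=0$, then for every $\tau>0$ there are finitely many $y_i\in Z$ and $r_i>0$ such that
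\begin{equation}\label{e.cover}
Z\subset\bigcup_iB_{r_i}(y_i)\qquad\text{and}\qquad\sum_ir_i^p\le\tau.
\end{equation}
We may take the centers $y_i$ to be distinct.

\begin{proof}[Proof of Theorem~\ref{t.length}]
Take a cover as in \eqref{e.cover} with $p=1$ and $\tau=\eps$, and apply Proposition~\ref{p.KKT} with $m_i=r_i$.
\end{proof}

\subsection{Power-law weights}

For the rest of this section and the next, we fix $p\ge1$ and a nonempty compact set $K\subset X$. We remove the singularities in \eqref{e.explicit} as follows.

\begin{defn}
Let $L\ge1$. A \emph{smoothed measure of slope $L$} is a finite family $\mu=(y_i,m_i,\rho_i)_i$, where $y_i\in K$, $m_i>0$, and $\rho_i\colon K\to(0,\infty)$ is an $L$-Lipschitz function with $\rho_i(x)\ge|x-y_i|$. We call the points $y_i$ its \emph{atoms}; they need not be distinct. Its \emph{mass} and its \emph{potential} are
\[
|\mu|\coloneqq\sum_im_i\qquad\text{and}\qquad G_\mu(x)\coloneqq\sum_i\frac{m_i}{\rho_i(x)^p}.
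\]
\end{defn}

Since $K$ is compact, each $\rho_i$ is bounded away from zero, so $G_\mu$ is Lipschitz. For a map $V\colon K\to X$, we define
\begin{equation}\label{e.T}
T_\mu V(x)\coloneqq\bigl(1-G_\mu(x)\bigr)V(x)+\sum_i\frac{m_i}{\rho_i(x)^p}\,y_i.
\end{equation}
The smoothed version of \eqref{e.explicit} is $T_\mu\id$. Allowing a general $V$ will let us treat the leftover term $(1-G_\mu(x))x$ by a second, finer clustering step.

\begin{prop}\label{p.step}
Let $\mu$ be a smoothed measure of slope $L$ with $G_\mu\le1$ on $K$, and let $V\colon K\to X$ satisfy $|V(x)-x|\le\eta$ on $K$. Then, for all $x,x'\in K$,
\begin{equation}\label{e.move}
|T_\mu V(x)-x|\le|\mu|^{1/p}+\eta
\end{equation}
and, with $g\coloneqq\frac12(G_\mu(x)+G_\mu(x'))$,
\begin{equation}\label{e.lip}
|T_\mu V(x)-T_\mu V(x')|\le(1-g)|V(x)-V(x')|+\bigl(Lpg+\eta\Lip(G_\mu)\bigr)|x-x'|.
\end{equation}
\end{prop}

\begin{proof}
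Let $e\coloneqq V-\id$, $\theta\coloneqq1-G_\mu\in[0,1]$, and
\[
R(x)\coloneqq\sum_im_i\frac{x-y_i}{\rho_i(x)^p},
\]
so that $T_\mu V=\id-R+\theta e$. By H\"older's inequality,
\[
|R(x)|\le\sum_im_i\rho_i(x)^{1-p}\le|\mu|^{1/p}G_\mu(x)^{1-1/p}\le|\mu|^{1/p},
\]
which gives \eqref{e.move}.

Next, apply Lemma~\ref{l.kernel} with $z=x-y_i$, $z'=x'-y_i$, $a=\rho_i(x)$ and $b=\rho_i(x')$. Multiplying by $m_i$ and summing, we obtain
\[
|R(x)-R(x')-g(x-x')|\le Lpg|x-x'|.
\]
We also have
\[
\theta(x)e(x)-\theta(x')e(x')=(1-g)\bigl(e(x)-e(x')\bigr)+\bigl(\theta(x)-\theta(x')\bigr)\frac{e(x)+e(x')}2,
\]
and the last term has norm at most $\eta\Lip(G_\mu)|x-x'|$. Therefore $T_\mu V(x)-T_\mu V(x')$ differs from
\[
(1-g)(x-x')+(1-g)\bigl(e(x)-e(x')\bigr)=(1-g)\bigl(V(x)-V(x')\bigr)
\]
by a vector of norm at most $(Lpg+\eta\Lip(G_\mu))|x-x'|$. This is \eqref{e.lip}.
\end{proof}

\section{Choice of the measure}\label{s.measure}

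In this section, $Z\subset K$ is a nonempty compact set with $\Hm^p(Z)=0$. We construct two smoothed measures of small mass. The first has potential exactly $1$ near $Z$, at the price of having slope $2$.

\begin{prop}[Exact saturation]\label{p.exact}
For every $\tau>0$, there is a smoothed measure $\nu$ of slope $2$, with atoms in $Z$ and $|\nu|\le\tau$, such that $G_\nu\le1$ on $K$ and $G_\nu=1$ on a neighborhood of $Z$ in $K$.
\end{prop}

When $Z=K$, the map $T_\nu\id$ has finite rank and is $2p$-Lipschitz by Proposition~\ref{p.step}. This is already enough for the BAP. The second measure removes the factor $2$, as is needed for the MAP in dimension one.

\begin{prop}[Approximate saturation]\label{p.almost}
For all $\tau,\eps>0$, there is a smoothed measure $\mu$ of slope $1$ with $|\mu|\le\tau$ such that $G_\mu\le1$ on $K$ and $G_\mu>1-\eps$ on $Z$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{p.exact}]
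Take a cover as in \eqref{e.cover}, and let $m_i\coloneqq r_i^p$. For $x\in K$ and $t>0$, set
\[
\Phi(x,t)\coloneqq\sum_i\frac{m_i}{(|x-y_i|+t)^p},\qquad t(x)\coloneqq\inf\{t>0\ :\ \Phi(x,t)\le1\}.
\]
The function $\Phi(x,\cdot)$ is continuous and decreases to $0$, so $t(x)$ is finite. The triangle inequality gives $\Phi(x',t+|x-x'|)\le\Phi(x,t)$, so $t(\cdot)$ is $1$-Lipschitz. Hence $\rho_i(x)\coloneqq|x-y_i|+t(x)$ is $2$-Lipschitz. Letting $t\downarrow t(x)$ in the inequality $\Phi(x,t)\le1$, we find that $\rho_i(x)\ge r_i>0$, and that $\nu\coloneqq(y_i,m_i,\rho_i)_i$ satisfies $G_\nu\le1$. If $x\in K\cap B_{r_i}(y_i)$, then $\Phi(x,t)>1$ for small $t$. In this case $t(x)>0$, and $G_\nu(x)=\Phi(x,t(x))=1$ by continuity.
\end{proof}

For Proposition~\ref{p.almost}, we first show that a potential can match any positive continuous function up to a factor depending only on $p$.

\begin{lem}\label{l.equilibrium}
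Let $f\colon K\to(0,\infty)$ be continuous and $\tau>0$. There is a smoothed measure $\mu$ of slope $1$ with $|\mu|\le\tau$ such that
\[
G_\mu\le\tfrac12f\quad\text{on }K\qquad\text{and}\qquad G_\mu\ge2^{-2p-3}f\quad\text{on }Z.
\]
\end{lem}

\begin{proof}
Choose $\ell>0$ so that $f(x')\le2f(x)$ whenever $x,x'\in K$ and $|x-x'|\le\ell$. Decreasing $\tau$ if necessary, we assume that $\tau\le\ell^p\min f$. By \eqref{e.cover}, we can cover $Z$ by finitely many balls $B_{r_i}(y_i)$, with $y_i\in Z$, such that the measure $\sigma\coloneqq\sum_i(2r_i)^p\delta_{y_i}$ satisfies
\begin{equation}\label{e.sigma}
2^p\,\sigma(K)\max f\le\tau.
\end{equation}
Let $s\coloneqq\min(\ell,\min_ir_i)$. For a finitely supported nonnegative measure $\pi$ on $K$, write
\[
U^\pi(x)\coloneqq\int\frac{\dif\pi(y)}{(|x-y|+s)^p}.
\]
Our choice of $s$ ensures that $U^\sigma\ge1$ on $Z$.

\emph{Step 1.} We construct an equilibrium measure. Let $F\subset Z$ be a finite set such that each point of $Z$ is within distance $s$ of $F$. Consider the functional
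\[
\pi\mapsto\frac12\int U^\pi\,\dif\pi-\int f\,\dif\pi
\]
on the finite-dimensional cone of nonnegative measures on $F$. It is continuous, and it is coercive because the kernel is at least $(\diam K+s)^{-p}$. Let $\pi$ be a minimizer. Varying the mass at each point of $F$ gives
\begin{equation}\label{e.frostman}
U^\pi\ge f\quad\text{on }F,\qquad U^\pi=f\quad\text{on }\supp\pi.
\end{equation}
In particular, $\pi\ne0$.

\emph{Step 2.} We bound the potential and the mass from above. For $x\in K$, let $x^*$ be a point of $\supp\pi$ nearest to $x$. For every $y\in\supp\pi$ we have $|x^*-y|\le2|x-y|$, so by \eqref{e.frostman},
\begin{equation}\label{e.maxprinciple}
U^\pi(x)\le2^pU^\pi(x^*)=2^pf(x^*).
\end{equation}
The symmetry of the kernel, together with \eqref{e.maxprinciple} and \eqref{e.sigma}, then yields
\[
\pi(K)\le\int U^\sigma\,\dif\pi=\int U^\pi\,\dif\sigma\le2^p\,\sigma(K)\max f\le\tau.
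\]
If $|x-x^*|\le\ell$, then \eqref{e.maxprinciple} gives $U^\pi(x)\le2^{p+1}f(x)$. Otherwise, $U^\pi(x)\le\ell^{-p}\tau\le f(x)$. So $U^\pi\le2^{p+1}f$ on $K$.

\emph{Step 3.} We bound the potential from below. For $x\in Z$, pick $x'\in F$ with $|x-x'|\le s$. Then $|x-y|+s\le2(|x'-y|+s)$ for all $y$, and thus
\[
U^\pi(x)\ge2^{-p}U^\pi(x')\ge2^{-p}f(x')\ge2^{-p-1}f(x).
\]
The lemma follows by giving each $y\in\supp\pi$ the mass $2^{-p-2}\pi(\{y\})$ and the function $\rho(x)=|x-y|+s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.almost}]
Let $q\coloneqq1-2^{-2p-3}$ and $f_0\coloneqq1$. Given a positive continuous function $f_{j-1}$ on $K$, apply Lemma~\ref{l.equilibrium} to it to obtain $\mu_j$ with $|\mu_j|\le2^{-j}\tau$, and set $f_j\coloneqq f_{j-1}-G_{\mu_j}$. Then $f_j$ is continuous, $f_j\ge f_{j-1}/2>0$ on $K$, and $f_j\le qf_{j-1}$ on $Z$. Choose $J\ge1$ with $q^J<\eps$, and let $\mu$ be the concatenation of the families $\mu_1,\dots,\mu_J$. It has slope $1$ and mass at most $\tau$, and its potential is $1-f_J$.
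\end{proof}

\section{Approximation properties}\label{s.approx}

\subsection{Approximation of compact sets}

\begin{proof}[Proof of Theorem~\ref{t.approx}]
We may assume that $K$ is nonempty and, after adding a point, that $Z$ is nonempty. Fix $p>\lambda$ and $\eps\in(0,1)$. Then $\Hm^p(Z)=0$, so the results of Section~\ref{s.measure} apply.

\emph{Step 1.} We make three successive choices, each at a finer scale than the one before.

By Proposition~\ref{p.almost}, there is a smoothed measure $\mu$ of slope $1$ with $|\mu|\le\eps^p$, $G_\mu\le1$ on $K$, and $G_\mu>1-\eps$ on $Z$. By continuity and compactness, there is an $\ell\in(0,1]$ such that
\begin{equation}\label{e.near}
G_\mu(x)\ge1-\eps\qquad\text{whenever }\dist(x,Z)\le2\ell.
\end{equation}

Next, choose $\eta>0$ with $\eta\le\eps\ell$ and $\eta\Lip(G_\mu)\le\eps$. By Proposition~\ref{p.exact}, there is a smoothed measure $\nu$ of slope $2$ with $|\nu|\le\eta^p$, $G_\nu\le1$ on $K$, and $G_\nu=1$ on a relatively open set $O\supseteq Z$. Since the atoms of $\nu$ lie in $Z$,
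\begin{equation}\label{e.far}
G_\nu(x)\le(\eta/\ell)^p\le\eps\qquad\text{whenever }\dist(x,Z)\ge\ell.
\end{equation}

Last, choose $\eta'\in(0,\eta]$ with $\eta'\Lip(G_\nu)\le\eps$. By Lemma~\ref{l.glue} below, there is a $p$-Lipschitz map $V\colon K\to X$ that has finite rank on $K\setminus O$ and satisfies $|V(x)-x|\le\eta'$ on $K$. We define
\[
v\coloneqq T_\nu V\qquad\text{and}\qquad W\coloneqq T_\mu v.
\]
Because $1-G_\nu$ vanishes on $O$, formula \eqref{e.T} shows that $v$ has finite rank, and then that $W$ does too. By \eqref{e.move},
\begin{equation}\label{e.moves}
|v(x)-x|\le2\eta\qquad\text{and}\qquad|W(x)-x|\le\eps+2\eta\le3\eps.
\end{equation}

\emph{Step 2.} We show that $\Lip(W)\le p(1+6\eps)$. Fix $x,x'\in K$, and write
\[
r\coloneqq|x-x'|,\qquad g_\mu\coloneqq\tfrac12\bigl(G_\mu(x)+G_\mu(x')\bigr),\qquad g_\nu\coloneqq\tfrac12\bigl(G_\nu(x)+G_\nu(x')\bigr).
\]
Two applications of \eqref{e.lip} give
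\begin{align}
|v(x)-v(x')|&\le\bigl((1-g_\nu)p+2pg_\nu+\eps\bigr)r=(p+pg_\nu+\eps)r,\label{e.v}\\
|W(x)-W(x')|&\le(1-g_\mu)|v(x)-v(x')|+(pg_\mu+2\eps)r.\label{e.W}
\end{align}
By \eqref{e.W}, it is enough to prove that
\begin{equation}\label{e.claim}
(1-g_\mu)|v(x)-v(x')|\le\bigl((1-g_\mu)p+4p\eps\bigr)r.
\end{equation}
If $r\ge\ell$, then \eqref{e.moves} gives $|v(x)-v(x')|\le r+4\eta\le(1+4\eps)r$. If both points are at distance at least $\ell$ from $Z$, then \eqref{e.far} and \eqref{e.v} give $|v(x)-v(x')|\le(p+2p\eps)r$. In either case \eqref{e.claim} follows. In the remaining case, both points are within distance $2\ell$ of $Z$. Then $1-g_\mu\le\eps$ by \eqref{e.near}, so by \eqref{e.v} the left side of \eqref{e.claim} is at most $\eps(2p+1)r\le4p\eps r$.

\emph{Step 3.} We adjust the Lipschitz constant. Fix $y\in K$, let $\kappa\coloneqq\lambda/(p(1+6\eps))\in(0,1)$, and set $W'\coloneqq\kappa W+(1-\kappa)y$. This map is $\lambda$-Lipschitz, has finite rank, and satisfies
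\[
|W'(x)-x|\le3\eps+(1-\kappa)\diam K.
\]
The right side tends to $0$ as $\eps\downarrow0$ and $p\downarrow\lambda$, so $K$ is $\lambda$-approximable. If $Z=K$, then $G_\nu=1$ everywhere, and \eqref{e.T} exhibits $W'(x)$ as a convex combination of $y$ and the atoms of $\mu$ and $\nu$.
\end{proof}

\subsection{Proofs of Theorems~\ref{t.local}, \ref{t.main} and~\ref{t.gauge}}

\begin{proof}[Proof of Theorem~\ref{t.local}]
If $\F(M)$ has the $\lambda$-BAP, then $S_\lambda(M)$ is empty, as $M$ is a neighborhood of each of its points. Conversely, suppose that $\dimH S_\lambda(M)\le\lambda$. Let $X\coloneqq\F(M)$, and identify each $x\in M$ with $\delta_x\in X$, so that the base point is $0$. Fix an integer $n\ge1$ and consider the compact sets
\[
K\coloneqq\{x\in M\ :\ |x|\le ne^n\}\qquad\text{and}\qquad Z\coloneqq K\cap S_\lambda(M).
\]

Let $x\in K\setminus Z$, and let $A$ be a neighborhood of $x$ in $M$ such that $\F(A)$ has the $\lambda$-BAP. Taking $x$ as the base point of $A$, we identify $\F(A)$ with the closed span of $A-x$ in $X$. Let $A'\subset A\cap K$ be a compact neighborhood of $x$ in $K$. If a finite-rank operator $T$ on $\F(A)$ has norm at most $\lambda$ and is within $\eps$ of the identity on $A'-x$, then the map $y\mapsto x+T(y-x)$ is $\lambda$-Lipschitz, has finite rank, and is within $\eps$ of the identity on $A'$. Hence $A'$ is $\lambda$-approximable.

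Theorem~\ref{t.approx} now provides a $\lambda$-Lipschitz map $W\colon K\to X$ of finite rank with $|W(x)-x|\le1/n$. The map $W-W(0)$ extends to a finite-rank operator $\widehat W\colon\F(K)\to X$ of norm at most $\lambda$. With $C_n$ the operator of Lemma~\ref{l.cutoff} below, let
\[
T_n\coloneqq\frac n{n+1}\,\widehat WC_n.
\]
Then $T_n$ has finite rank and norm at most $\lambda$, and for $x\in M$ with $|x|\le n$,
\[
|T_nx-x|\le\frac2n+\frac{|x|}{n+1}.
\]
The span of $M$ is dense in $X$ and the sequence $(T_n)$ is bounded. Therefore $T_n$ converges to the identity pointwise on $X$, and hence uniformly on compact sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
For $\lambda=\max(1,\dimH M)$, we have $\dimH S_\lambda(M)\le\dimH M\le\lambda$, so Theorem~\ref{t.local} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.gauge}]
Under the first statement, $\Hm^h(K)=0$ implies $\Hm^p(K)=0$, so the second statement follows from Theorem~\ref{t.main}. The second statement implies the third. If the first statement fails, then so does the third, by Proposition~\ref{p.cube}.
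\end{proof}

\begin{proof}[Proof of Corollary~\ref{c.more}]
By the compact reduction principle of \citet{ANPP21}, if $M$ is complete and $\F(K)$ has the AP for every compact $K\subset M$, then $\F(M)$ has the AP. Together with Theorem~\ref{t.main}, this proves the first part.

By \citet{AGPP22}, the free space over a compact purely $1$-unrectifiable space is isometric to a dual space. By a theorem of Grothendieck, a separable dual space with the AP has the MAP \citep[Theorem~1.e.15]{LT77}. So the second part also follows from Theorem~\ref{t.main}. For the last assertion, note that $(K,d^\alpha)$ is purely $1$-unrectifiable and has Hausdorff dimension $\alpha^{-1}\dimH(K,d)$.
\end{proof}

\section{Technical lemmas}\label{s.technical}

We end with the two localization lemmas used above. Both rest on standard arguments.

\begin{lem}\label{l.glue}
Let $K\subset X$ be compact, $O\subset K$ be relatively open, and $p>\lambda\ge1$. Suppose that every point of $K\setminus O$ has a $\lambda$-approximable neighborhood in $K$. Then, for every $\eta>0$, there is a $p$-Lipschitz map $V\colon K\to X$ that has finite rank on $K\setminus O$ and satisfies $|V(x)-x|\le\eta$ on $K$.
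\end{lem}

\begin{proof}
Cover $K\setminus O$ by relatively open $\lambda$-approximable sets $A_1,\dots,A_J$. Let $\chi_0,\dots,\chi_J$ be a Lipschitz partition of unity on $K$ such that $\chi_0$ vanishes outside $O$ and $\chi_j$ vanishes outside $A_j$. Choose $\zeta\in(0,\eta]$ with $\zeta\sum_j\Lip(\chi_j)\le p-\lambda$. For $j\ge1$, let $V_j\colon A_j\to X$ be a $\lambda$-Lipschitz map of finite rank within $\zeta$ of the identity. Let $e_j\coloneqq V_j-\id$ on $A_j$ and $e_j\coloneqq0$ elsewhere, and define
\[
V\coloneqq\id+\sum_{j\ge1}\chi_je_j.
\]
Then $|V(x)-x|\le\zeta$. On $K\setminus O$ we have $V=\sum_{j\ge1}\chi_jV_j$, which has finite rank.

For $x,x'\in K$, let $c_j\coloneqq\min(\chi_j(x),\chi_j(x'))$. Both points lie in $A_j$ when $c_j>0$, and
\begin{align*}
V(x)-V(x')={}&\Bigl(1-\sum_{j\ge1}c_j\Bigr)(x-x')+\sum_{j\ge1,\ c_j>0}c_j\bigl(V_j(x)-V_j(x')\bigr)\\
&+\sum_{j\ge1}\Bigl[\bigl(\chi_j(x)-c_j\bigr)e_j(x)-\bigl(\chi_j(x')-c_j\bigr)e_j(x')\Bigr].
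\end{align*}
The first line on the right has norm at most $\lambda|x-x'|$. The second has norm at most $\zeta\sum_j|\chi_j(x)-\chi_j(x')|\le(p-\lambda)|x-x'|$.
\end{proof}

\begin{lem}\label{l.cutoff}
Let $M$ be a pointed metric space, identified with its image in $\F(M)$. Let $n\ge1$ and $K\coloneqq\{x\in M:|x|\le ne^n\}$. There is an operator $C_n\colon\F(M)\to\F(K)$ of norm at most $1+1/n$ such that $C_nx=x$ for all $x\in M$ with $|x|\le n$.
\end{lem}

\begin{proof}
Let $\chi(t)$ equal $1$ for $t\le n$, $1-\frac1n\log(t/n)$ for $n\le t\le ne^n$, and $0$ for $t\ge ne^n$. The map $x\mapsto\chi(|x|)x$ sends $M$ into $\F(K)$ and vanishes at $0$. If $0<|x'|\le|x|$, then
\[
\bigl|\chi(|x|)x-\chi(|x'|)x'\bigr|\le|x-x'|+\frac{|x'|}n\log\frac{|x|}{|x'|}\le\Bigl(1+\frac1n\Bigr)|x-x'|,
\]
and the resulting bound also holds when $x'=0$. We take $C_n$ to be the linear extension of this map.
\end{proof}

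\end{document}
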